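# Does the Allocation Matter? Exact Inference for Adaptive Combinatorial Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether an adaptive allocation experiment can establish, from its randomization alone, that the allocation affects total welfare. The null hypothesis allows participants to affect their partners. It therefore does not determine counterfactual outcomes, and the assignment algorithm cannot be re-run. Under standard Thompson sampling the answer can be negative: in a two-by-two matching example, no valid 5% test has limiting power above 18% as the number of participants grows. A balanced version of Thompson sampling removes this obstacle and keeps the same regret guarantee. Our main result is a statistic that is exactly standard normal under the null, in finite samples and for arbitrary outcomes, and is asymptotically equivalent to the efficient parametric statistic.

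## 1 Introduction

Matching refugees to communities, or students to classrooms, raises total welfare only if there are complementarities. Some refugees may be more employable than others, and some communities may have better labor markets. If these effects simply add up, every reallocation is zero-sum. A policymaker who runs an adaptive matching program will want evidence that this is not the case.

Kasy and Teytelboym (2020) propose Thompson sampling for such programs and bound its regret. They also suggest a randomization test of the hypothesis that the matching does not matter, and formalize this hypothesis in two ways: outcomes depend only on the refugee, or only on the community. Either version determines all counterfactual outcomes, so that the algorithm can be re-run. Both versions are false, however, as soon as refugees and communities both have effects, even if all matchings are equally good.

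We study the hypothesis that every feasible allocation yields the same total outcome. Two difficulties arise. The hypothesis does not determine the match-level outcomes that the algorithm uses as input. In addition, Thompson sampling commits a whole batch to one posterior draw, which confounds the allocation with the cohort. We show that the second difficulty limits the power of every valid test, and that it disappears if the posterior mean of the optimal allocation is implemented within each batch.

Our main result resolves the first difficulty. In each period we construct a vector whose null distribution, given the past, is exactly standard normal. This requires no sampling model or moment condition, and it covers one-to-one matching, group formation and knapsack constraints. In large batches the vector agrees with the usual standardized estimates of the interaction effects, so exactness costs no local power.

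Section 2 describes the setting and gives examples. Section 3 states the main theorem and relates it to earlier work. Section 4 presents the design and the tests. Section 5 applies the results to two-sided matching and bounds the power available under standard Thompson sampling. Appendix A collects the known results that we use, and Appendix B contains the proofs.

## 2 Setup

We write $|\cdot|$ for the Euclidean norm and a prime for transposition.

**Units, options and allocations.** Each period $t=1,\dots,T$ brings a batch of *units*, such as families, places in a community, students or rooms. Units have finitely many observed types, and $b_u$ units have type $u$. An *option* is a set of units whose type composition is one of the $K$ distinct columns of a nonnegative integer matrix $B$. The index $k$ of that column is the type of the option. There are $J$ options in total.

An *allocation* $a\in\{0,1\}^J$ is a partition of the units into options. Some unit types are designated as *leading*, and every option contains exactly one leading unit. All allocations thus have the same number $M$ of options. The *counts* $n\in\mathbb Z_+^K$ of an allocation record how many options of each type it uses, and they satisfy $Bn=b$.

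A *move* is an integer vector $g$ with $Bg=0$. A vector $\lambda\in\mathbb R^K$ is *additive* if it lies in the row space of $B$.

**Timing and observability.** Let $\mathcal F_t$ be the history before period $t$, including all earlier randomization. First, the potential outcomes $Y_t\in\mathbb R^J$ are determined. They may depend on $\mathcal F_t$ in any way. The decision-maker then chooses counts $n_t$, using $\mathcal F_t$ and independent randomization, and sets up $n_{kt}$ numbered groups of each type $k$. The seats for each unit type are filled uniformly at random, independently of everything else. The outcomes of the resulting options are observed.

**Null hypotheses.** Our main hypothesis is

$$H_0:\quad \text{in each period, } \langle a,Y_t\rangle \text{ is the same for all allocations } a.$$

We also consider a version for expected outcomes. Under $H_0'$, given $\mathcal F_t$, the $Y_{jt}$ are independent and lie in $[0,1]$, and $\langle a,\mathbf E[Y_t\mid\mathcal F_t]\rangle$ is the same for all $a$. Neither hypothesis requires units of the same type, or different cohorts, to resemble each other.

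**Alternatives.** We evaluate power in the *type model*. There, outcomes are independent and their distribution depends only on the option type $k$, with mean $\theta_k$ and variance $\sigma_k^2$. The *Gaussian model* is the special case of normal outcomes with a common variance $\sigma^2$.

**Policies.** Let $x_t=\mathbf E[n_t\mid\mathcal F_t]$. A policy is *balanced* if $\|n_t-x_t\|_\infty\le G$ always holds. The constant $G$ depends only on $B$ and is defined in Appendix A. It equals $1$ for two-sided matching. Standard Thompson sampling draws $n_t$ from the posterior distribution of the optimal counts $n^*$, and is generally not balanced.

### 2.1 Examples

*Example 1 (Two-sided matching).* An option pairs a refugee $i$ with a place $l$. Then $H_0$ holds exactly when $Y_{il}=r_i+c_l$ for some unobserved numbers $r_i,c_l$. The two hypotheses of Kasy and Teytelboym are the cases $c=0$ and $r=0$. A binary array of this form depends on only one side, so $H_0'$ is the relevant extension for binary outcomes.

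*Example 2 (Classroom composition).* An option is a room with a fixed number of students, and its outcome is their total score. Here $H_0$ includes linear-in-means models with a common peer coefficient, even if peer effects operate through unobserved traits.

*Example 3 (Families and capacities).* An option is a family together with as many places in one community as it has members. Spare places are filled by dummy families of size one with outcome zero. This is a multiple knapsack constraint in which all families are placed.

## 3 Size and power guarantee

We first define the parametric benchmark. Let $\mathcal K_t=\{k:x_{kt}\ge M^{7/8}\}$ be the option types that are not rare. Let the $d_t$ columns of $Q_t$ be moves that form a basis of

$$\{g\in\mathbb R^K: Bg=0,\ g_k=0\text{ for }k\notin\mathcal K_t\}.$$

One basis is fixed for each possible $\mathcal K_t$, and rows outside $\mathcal K_t$ are dropped. Let $\bar Y_t$ be the vector of period-$t$ sample means by type. In the type model, define

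$$\Sigma_t=Q_t'\operatorname{diag}(\sigma_k^2/x_{kt})\,Q_t=L_tL_t',\qquad Z_t=L_t^{-1}Q_t'\bar Y_t,\qquad \delta_t=L_t^{-1}Q_t'\theta,$$

where $L_t$ is the Cholesky factor. Thus $Z_t$ contains the standardized interaction contrasts, and $\delta_t$ is their mean.

**Theorem 1.** *For every balanced policy there are statistics $\tilde Z_t\in\mathbb R^{d_t}$, computed from $x_t$, the data of period $t$ and auxiliary randomization, with the following properties.*

*(a) Under $H_0$, and also under $H_0'$, for every $M$ and $t$,*

$$\tilde Z_t\mid\mathcal F_t\ \sim\ N(0,I_{d_t}).$$

*(b) Let $M\to\infty$ with $B$ fixed, along type models with bounded means, uniformly sub-Gaussian errors, and variances bounded away from zero. If $|\delta_t|=O_P(1)$, then $|\tilde Z_t-Z_t|\to0$ in probability. If $|\delta_t|\to\infty$ in probability, then $|\tilde Z_t|\to\infty$ in probability.*

*(c) Fix $T$ and let $M\to\infty$ in the Gaussian model with $\theta=\lambda+\gamma/\sqrt M$, where $\lambda$ is additive. The statistic*

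$$\mathcal E=\exp\sum_{t=1}^T\Big(\langle\delta_t,\tilde Z_t\rangle-\tfrac12|\delta_t|^2\Big)$$

*has expectation one under both nulls. Every nonnegative statistic $\mathcal E'$ with expectation at most one throughout $H_0$ satisfies*

$$\limsup_{M\to\infty}\mathbf P_\theta(\mathcal E'>c\,\mathcal E)\le 1/c\qquad\text{for all }c>1.$$

*If $T=1$ and $\delta_1\neq0$, every level-$\alpha$ test of $H_0$ has power at most $\Phi(|\delta_1|-z_\alpha)+o(1)$, where $z_\alpha=\Phi^{-1}(1-\alpha)$. The exact test that rejects when $\langle\delta_1,\tilde Z_1\rangle>z_\alpha|\delta_1|$ attains this bound.*

**Discussion of Theorem 1.** Part (a) has no remainder term. It allows outliers, trends, and effects of earlier placements on later cohorts. It also holds when the prior and likelihood used by the policy are wrong. In particular, $|\tilde Z_t|^2$ gives an exact version of the Wald test for interactions, and the resulting p-values are independent across periods.

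Part (b) covers normal, binary and bounded discrete outcomes. Part (c) shows that no valid method extracts more evidence, even one that knows the alternative. For one period this is a statement about power at a fixed level. For several adaptive periods it is a statement about likelihood ratios, and we do not determine the fixed-level power envelope.

Some auxiliary randomization is unavoidable in (a), because the observations take finitely many values once potential outcomes are fixed. The convergence in (b) is slow with our tuning constants, and we make no efficiency claim for small batches. Section 4.2 gives a simpler exact test for that case.

**Intuition for the proof of Theorem 1.** Take two collections of groups that together use the same numbers of units of each type. One might contain a class of girls and a class of boys, and the other two mixed classes. Under $H_0$, the total outcome of a collection depends only on who is in it. Random seating therefore makes the two totals exchangeable, although the outcomes of single groups are not (Lemma 1).

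A clipped difference of such totals is bounded and has mean exactly zero. Averaging over overlapping comparisons restores the efficient weights. Doing so on successive subsamples gives a martingale with small increments.

Lemma 2 converts this martingale into an exactly normal vector. We maintain a random probability density and update it linearly in each increment, so that its expectation remains the standard normal density. The updates follow the heat equation. When the data are well behaved, the density concentrates at the endpoint of the martingale. We report one draw from it.

**Relationship to the literature.** Basse et al. (2024) give exact tests in group formation experiments for hypotheses under which specified changes of peers leave individual outcomes unchanged. Our null allows every individual outcome to change. Pesarin (2001) tests for interactions by synchronized permutations, assuming exchangeable errors. Graham et al. (2014) develop large-sample inference on the gains from reallocation. Wang (2026) compares two given matchings by randomizing along alternating paths and cycles. Moves generalize such cycles, and their use in exact testing goes back to Diaconis and Sturmfels (1998).

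Ham and Qiu (2022) and Nair and Janson (2023) develop randomization tests for adaptive designs, for hypotheses such as conditional independence. The benchmark $Z_t$ is a batch-wise statistic in the spirit of Zhang et al. (2020), whose normality result is asymptotic.

Romano and Wolf (2000) combine finite-sample validity with asymptotic efficiency for a bounded mean, using conservative intervals. Lemma 2 draws on the hedging proof of the central limit theorem in Shafer and Vovk (2001), and on the measure-valued martingales of Eldan (2013). The criterion in the first half of (c) is the numeraire property of Larsson et al. (2025). We are not aware of an earlier exact and efficient test of $H_0$, even for a single nonadaptive matching.

## 4 Implementation

### 4.1 Balanced Thompson sampling

Let $x_t$ be the posterior mean of the optimal counts $n^*$. Among all lotteries over feasible counts with mean $x_t$, choose one that minimizes $\mathbf E|n|^2$, and draw $n_t$ from it. We call this policy *balanced Thompson sampling*. Without constraints it is essentially the expected Thompson sampling of Kasy and Sautmann (2021). For two-sided matching, the rounding property below is familiar from Budish et al. (2013).

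**Proposition 1.** *This policy is balanced. Suppose further that $Y_t\in[0,1]^J$ is i.i.d. over time given the type means $\theta$, which are drawn from the decision-maker's prior. Then expected cumulative regret is at most*

$$\sqrt{\tfrac12JTM\,[\log(J/M)+1]}.$$

*If outcomes are also independent across options given $\theta$, expected regret in each period $t\ge2$ is at most $\sqrt{8KM\log M}+4KG$.*

The first bound is the one Kasy and Teytelboym prove for standard Thompson sampling. The second shows that, in large batches, regret per participant vanishes from the second period on.

### 4.2 A sign-flip test

Given a move $g$, select $|g_k|$ groups of each type $k$ by their numbers. The corresponding *$g$-comparison* $D$ is the total outcome of the selected groups with $g_k>0$, minus the total outcome of those with $g_k<0$.

Form $g$-comparisons $D_1,\dots,D_N$ from disjoint sets of groups. By Lemma 1, their joint distribution under $H_0$ is invariant to sign changes. Comparing $|\sum_i D_i|$ with its sign-flip distribution, with ties broken at random, gives a p-value that is uniform given $\mathcal F_t$. These p-values can be combined across periods as in Bauer and Köhne (1994).

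By Hoeffding's inequality, the p-value is at most $2\exp\{-(\sum_i D_i)^2/(2\sum_i D_i^2)\}$. In a fixed type model with $\langle g,\theta\rangle\ne0$, the law of large numbers makes this exponentially small in $N$. The test can only give observations the weights $0$ and $\pm1$. The next construction removes this restriction.

### 4.3 The exactly normal statistic

We drop the index $t$. Set

$$m=\lfloor M^{3/4}\rfloor,\qquad \nu_k=\Big\lfloor\frac{x_k-G}{m+1}\Big\rfloor,\qquad \varepsilon=\min\{\tfrac14,(\log M)^{-1/3}\}.$$

1. Using the group numbers, form disjoint subsamples $s=0,\dots,m$, each with $\nu_k$ groups of every type $k\in\mathcal K$.
2. From subsample $0$, compute sample variances $\hat\sigma_k^2$ and the Cholesky factor $\hat L$ of $\hat\Sigma=Q'\operatorname{diag}(\hat\sigma_k^2/(m\nu_k))Q$.
3. For each column $g^i$ of $Q$ and each $s\ge1$, clip every $g^i$-comparison within subsample $s$ at $\pm\|g^i\|_1\log M$. Let $W_{is}$ be the average of the clipped values.
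4. Put $\xi_s=\hat L^{-1}W_s/m$. Then $|\xi_s|\le\rho$, where $\rho=\|\hat L^{-1}\|\sum_i\|g^i\|_1(\log M)/m$.

If a subsample is too small for these steps, or $\hat\Sigma$ is singular, report an independent $N(0,I_d)$ draw. Otherwise proceed as follows.

**Normalization.** Let $\varphi_v$ be the $N(0,vI_d)$ density, and let $\varphi=\varphi_1$. Put $\kappa=\sqrt{1-2\varepsilon}$ and $R=\varepsilon^{-1/2}$. Draw $S_0\sim N(0,\varepsilon I_d)$ independently, and define

$$S_s=S_0+\kappa\sum_{r\le s}\xi_r,\qquad v_s=1-\varepsilon-\kappa^2s/m,$$

$$p_s(z)=\varphi_{v_s}(z-S_s),\qquad w_s(z)=-\kappa\nabla\varphi_{v_{s-1}}(z-S_{s-1}).$$

Start from $q_0=\varepsilon\varphi+(1-\varepsilon)p_0$, and set

$$q_s=\begin{cases}q_{s-1}+(1-\varepsilon)\langle w_s,\xi_s\rangle&\text{if }q_{s-1}(z)\ge\rho|w_s(z)|\text{ for all }z,\\ q_{s-1}&\text{otherwise.}\end{cases}\tag{1}$$

Let $\tau$ be the first $s$ with $|S_s|\ge R$, or $m$ if there is none. Draw $\tilde Z$ from the density $q_\tau$.

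## 5 Application to two-sided matching

We now show why the design has to change. Fix a type model. Call counts $n$ *explicable* if some random array satisfying $H_0$ generates the same distribution of observations, in a period with counts $n$, as the model does.

**Proposition 2.** *If a policy only chooses explicable counts, every level-$\alpha$ test of $H_0$ has power at most*

$$\sum_h\min\{\alpha,\mathbf P_\theta(h)\},\tag{2}$$

*where $h$ ranges over sequences of counts $(n_1,\dots,n_T)$. In two-sided matching with the Gaussian model, every vertex of $\{n\ge0:Bn=b\}$ is explicable.*

Barring ties, standard Thompson sampling always chooses a vertex. There are at most $2^K$ vertices, so power is at most $\alpha2^{KT}$ for every prior, batch size and effect size. Valid p-values therefore cannot converge to zero as batches grow. At conventional levels, (2) binds when few sequences are likely, as in the following example.

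**A refugee resettlement example.** There are two refugee types and two communities, each of size $M/2$. Employment is binary, with independent uniform priors on the four probabilities. The true probabilities are $0.3$ on the diagonal and $0.1$ off it.

Thompson sampling chooses either the diagonal or the off-diagonal matching. Both are explicable, since we can attach independent Bernoulli outcomes to the refugees, or to the places. These arrays satisfy the respective sharp nulls of Kasy and Teytelboym, so (2) also applies to their tests, with any test statistic.

Fix $T$ and let $M\to\infty$. The first matching is chosen by a fair coin, and its employment rate $r$ is learned. In each later period, the untried matching is then chosen with limiting probability $\mathbf P(U_1+U_2>2r)=1-2r^2$, where $U_1,U_2$ are independent uniforms. This equals $0.98$ for $r=0.1$ and $0.82$ for $r=0.3$. Once both matchings have been tried, the better one is chosen with probability tending to one.

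Take $\alpha=0.05$. In (2), use the bound $\alpha$ for the earliest switch from $r=0.1$ and for the two earliest switches from $r=0.3$. Limiting power is then at most

$$\big(0.05+\tfrac12\cdot0.02\big)+\big(2\cdot0.05+\tfrac12\cdot0.18^2\big)<0.18.$$

This holds for every $T$, although the better matching triples employment.

Balanced Thompson sampling instead places $M/4$ refugees in each cell in the first period, up to rounding. From that period alone, the sign-flip p-value is exponentially small in $M$, and the test based on $|\tilde Z_1|^2$ has power tending to one.

## Appendix A. A brief review of the results we use

- **Decomposition of moves** (Graver, 1975). Every integer matrix $B$ has a finite set of moves, its Graver basis, with the following property. Each move $g$ is a sum of basis elements, possibly repeated, whose nonzero entries have the same signs as the corresponding entries of $g$. We let $G\ge1$ bound the absolute entries of the basis elements. For two-sided matching these elements are alternating cycles, so we can take $G=1$.

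- **Weighted projections** (Stewart, 1989). The weighted least squares projections onto a fixed subspace have uniformly bounded Euclidean operator norms, over all positive diagonal weights.

- **Regret bound** (Kasy and Teytelboym, 2020, Theorem 1). Let $Y_t\in[0,1]^J$ be i.i.d. given a parameter drawn from the prior, and let $A^*$ be an optimal allocation. Suppose that the allocation $A_t$ is chosen from $\mathcal F_t$ and independent randomization, with $\mathbf E[A_t\mid\mathcal F_t]=\mathbf E[A^*\mid\mathcal F_t]$. Then the first bound of Proposition 1 holds. The theorem is stated for Thompson sampling, but its proof uses only these properties. Bubeck and Sellke (2020) make the same observation about their coordinate-wise argument.

## Appendix B. Proofs

We establish two lemmas, combine them to prove Theorem 1, and then prove the propositions.

**Lemma 1 (Symmetry of comparisons).** *Let $D$ be a $g$-comparison in period $t$. Condition on $\mathcal F_t$, on $n_t$, and on the members and outcomes of all groups not involved in $D$. Then $D$ is symmetric about zero under $H_0$, and has mean zero under $H_0'$.*

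**Proof of Lemma 1.** Under $H_0$, condition also on $Y_t$. Let $V^+$ and $V^-$ be the sets of units seated on the positive and negative sides of $D$. Since $Bg=0$, both sides have the same number of seats for each unit type. Fix a type-preserving bijection between these seats and exchange their occupants. This exchange preserves the uniform distribution of seatings and leaves all other groups unchanged.

The positive side before the exchange and the negative side after it are two partitions of $V^+$ into options. Complete both with the original partition of the remaining units. This gives two allocations, so $H_0$ implies that the two partitions of $V^+$ have equal totals. The same holds for $V^-$. The exchange thus turns $D$ into $-D$.

Under $H_0'$, outcomes of the other groups are independent of the seating and outcomes of the selected groups, given the members of the other groups. Applying the exchange argument to the array of means gives the claim. $\square$

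**Lemma 2 (Exact normalization of a martingale).** *Fix $d\ge1$, and apply the normalization of Section 4.3 to random vectors $\xi_1,\dots,\xi_m\in\mathbb R^d$ with $|\xi_s|\le\rho$, for some $\varepsilon\in(0,\tfrac14]$.*

*(i) If the $\xi_s$ are martingale differences, then $\tilde Z\sim N(0,I)$.*

*(ii) Consider a sequence of problems in which the $\xi_s$ are i.i.d. Put $\mu=m\mathbf E\xi_1$ and $\eta=\rho+\|m\operatorname{Cov}(\xi_1)-I\|$. Suppose that $\varepsilon\to0$ and $\varepsilon^2\log(1/\eta)\to\infty$. If $\mu$ is bounded, then $\tilde Z-\sum_s\xi_s\to0$ in probability. If $|\mu|\to\infty$, then $|\tilde Z|\to\infty$ in probability.*

**Proof of Lemma 2.** (i) The condition in (1) keeps $q_s$ nonnegative, and $\int w_s=0$. Each $q_s$ is therefore a probability density. The function $w_s$, the condition in (1) and the event $\{\tau\ge s\}$ are all determined before $\xi_s$. Also, $w_s(z)$ is bounded because $v_s\ge\varepsilon$. Hence $q_{s\wedge\tau}(z)$ is a martingale for every $z$, and the density of $\tilde Z$ is

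$$\mathbf E\,q_\tau=\mathbf E\,q_0=\varepsilon\varphi+(1-\varepsilon)\,\varphi_{1-\varepsilon}*\varphi_\varepsilon=\varphi.$$

(ii) We show that $q_s$ tracks $p_s$. Constants $C$ depend only on $d$.

*Step 1: Moments.* Let $m'=m$ if $|\mu|\le2R$, and $m'=\lceil2Rm/|\mu|\rceil$ otherwise. Then $m'|\mathbf E\xi_1|\le2R+\rho$. Doob's inequality gives

$$\max_{s\le m}|S_s-\kappa s\mu/m|=O_P(1).\tag{B1}$$

Since $R\to\infty$ and $\kappa\to1$, we have $\tau\le m'$ with probability tending to one. We also have $R\eta\to0$ and $|\mathbf E\xi_1|\le\rho$, so $\sum_{r\le m'}\mathbf E|\xi_r|^2=O(1)$. Finally, $1/m=O(\rho^2)$, because $\operatorname{tr}\operatorname{Cov}(\xi_1)\le\rho^2$.

Let $N_s=\sum_{r\le s}(\xi_r\xi_r'-I/m)$. For $s\le m'$, its mean is $O(R\eta)$, and its total variance is at most $\rho^2\sum_{r\le m'}\mathbf E|\xi_r|^2$. By Doob's inequality again,

$$\max_{s\le m'}\|N_s\|=O_P(R\eta).\tag{B2}$$

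*Step 2: Derivatives.* Put $f_z(v,x)=\varphi_v(z-x)/\varphi(z)$, so that $\partial_vf_z=\frac12\Delta_xf_z$. Let $v\in[\varepsilon,1-\varepsilon]$, $|x|\le R+1$ and $y=z-x$. Since $1/v-1\ge\varepsilon$, every $x$-derivative of $f_z$ of order at most four is bounded by

$$C\varepsilon^{-d/2-4}(1+|y|)^4\exp\Big(-\tfrac\varepsilon2|y|^2+(R+1)|y|+\tfrac12(R+1)^2\Big).$$

Maximizing over $y$ gives the bound $\Lambda=e^{C/\varepsilon^2}$, uniformly in $z$.

*Step 3: Tracking error.* Define $e_s=p_s-p_0-\sum_{r\le s}\langle w_r,\xi_r\rangle$. For $s\le\tau\wedge m'$, Taylor's formula and the heat equation give

$$\frac{e_s(z)}{\varphi(z)}=\frac{\kappa^2}2\sum_{r\le s}\big\langle\nabla_x^2f_z(v_{r-1},S_{r-1}),\,N_r-N_{r-1}\big\rangle+O\Big(\Lambda\sum_{r\le m'}\big(|\xi_r|^3+\tfrac{|\xi_r|}m+\tfrac1{m^2}\big)\Big).$$

The last term is $O_P(\Lambda\rho)$ by Step 1.

For the first term, divide $1,\dots,m'$ into at most $\ell=\lceil\eta^{-2/3}\rceil$ consecutive blocks, each of length at most $\lceil m'/\ell\rceil$. Let $\underline r$ be the index just before the block containing $r$, and replace each Hessian by its value at $(v_{\underline r},S_{\underline r})$. The resulting sum telescopes within blocks, so it is at most $C\Lambda\ell\max_{s\le m'}\|N_s\|$ in absolute value. The replacement changes the sum by at most

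$$C\Lambda\sum_{r\le m'}\big(|S_{r-1}-S_{\underline r}|+1/\ell\big)\big(|\xi_r|^2+1/m\big).$$

In each summand the two factors are independent. The first involves at most $m'/\ell$ increments and has expectation $O(R\ell^{-1/2})$. The expectations of the second add up to $O(1)$. None of these bounds depends on $z$. Together with (B2), they yield

$$\max_{s\le\tau\wedge m'}\sup_z\frac{|e_s(z)|}{\varphi(z)}=O_P\big(\Lambda R\eta^{1/3}\big)=o_P(\varepsilon).\tag{B3}$$

*Step 4: Conclusion.* By (B3) and Step 2, with probability tending to one, $|e_s|\le\varepsilon\varphi/2$ and $\rho|w_s|\le\varepsilon\varphi/2$ for all $s\le\tau$. On this event, induction shows that (1) skips no update up to time $\tau$, because

$$q_s=\varepsilon\varphi+(1-\varepsilon)(p_s-e_s)\ge\tfrac\varepsilon2\varphi+(1-\varepsilon)p_s.$$

Thus $q_\tau$ is within total variation distance $\varepsilon$ of $N(S_\tau,v_\tau I)$.

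If $\mu$ is bounded, (B1) gives $\tau=m$ with probability tending to one. The first claim follows, since $v_m=\varepsilon$ and $S_m-\sum_s\xi_s\to0$ in probability. If $|\mu|\to\infty$, then $|S_\tau|\ge\min\{R,|S_m|\}\to\infty$ in probability, which gives the second claim. $\square$

**Proof of Theorem 1.** The case $d_t=0$ is trivial in (a) and (b), so suppose $d_t\ge1$ there.

(a) Condition on $\mathcal F_t$, $n_t$ and subsample $0$. This fixes $\hat L$ and $\rho$. Under $H_0$, Lemma 1 shows that every clipped comparison in subsample $s$ has mean zero given the earlier subsamples. Under $H_0'$ clipping never binds, since outcomes lie in $[0,1]$ and the construction is only used when $M\ge3$. Lemma 1 then gives the same conclusion. The $\xi_s$ are thus bounded martingale differences, and Lemma 2(i) applies.

(b) We condition on $\mathcal F_t$ and $n_t$, and prove the claims along an arbitrary deterministic sequence of designs. This gives convergence uniformly over designs, and hence for random designs.

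For $k\in\mathcal K$ and large $M$, we have $\nu_k\ge M^{1/8}/2$ and $m\nu_k=x_k(1+O(M^{-1/8}))$. By Chebyshev's inequality, with probability tending to one, all $\hat\sigma_k^2$ have relative error at most $M^{-1/20}$. Condition on such a subsample $0$.

Then $L^{-1}\hat\Sigma(L^{-1})'=I+O(M^{-1/20})$, and its Cholesky factor $L^{-1}\hat L$ satisfies the same estimate. The eigenvalues of $\Sigma$ are at least a constant times $1/M$, so $\rho=O(M^{-1/4}\log M)$.

For large $M$, clipping can bind only if some observed error exceeds $\frac12\log M$ in absolute value. This has probability smaller than any fixed power of $1/M$. By Cauchy–Schwarz, the effect of clipping on the first two moments of $\xi_s$ is equally negligible. Without clipping, $W_s$ equals $Q'$ times the vector of type means in subsample $s$. The $\xi_s$ are therefore i.i.d. with

$$m\operatorname{Cov}(\xi_1)=I+O(M^{-1/20}),\qquad m\mathbf E\xi_1=(I+o(1))\delta+o(1).$$

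Hence $\eta=O(M^{-1/20})$, and Lemma 2(ii) applies. This proves the claim for $|\delta|\to\infty$.

Now let $\delta$ be bounded, and let $\bar Y^\circ$ be the type means over subsamples $1,\dots,m$. With probability tending to one, $\sum_s\xi_s=\hat L^{-1}Q'\bar Y^\circ$. The differences $\bar Y_k^\circ-\bar Y_k$ are independent and centered, with variances

$$\sigma_k^2\Big(\frac1{m\nu_k}-\frac1{n_k}\Big)=o(\sigma_k^2/x_k)$$

before conditioning on subsample $0$. So $L^{-1}Q'\bar Y^\circ-Z\to0$ in probability. Since $Z=O_P(1)$ and $\hat L^{-1}L\to I$, we obtain $\sum_s\xi_s-Z\to0$ in probability, as required.

(c) The vector $\delta_t$ is determined by $\mathcal F_t$ and the specified alternative. Part (a) therefore gives $\mathbf E\,\mathcal E=1$ under both nulls.

We next construct a null distribution close to the alternative. On $\mathcal K_t$, project $\gamma$ onto the restrictions of additive vectors, using the weights $x_{kt}$. Extend the projection to an additive vector $\bar\gamma_t$ by a linear map that depends only on $\mathcal K_t$. By Appendix A, $\bar\gamma_t$ is uniformly bounded. Put $\lambda_t=\lambda+\bar\gamma_t/\sqrt M$ and $r_t=\theta-\lambda_t=O(M^{-1/2})$.

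In period $t$, give each leading unit an independent $N(0,\sigma^2)$ error. Let the outcome of an option of type $k$ be $\lambda_{kt}$ plus the error of its leading unit. This defines a distribution $\mathbf P_0$ that satisfies $H_0$. The likelihood ratio $\mathcal L=d\mathbf P_\theta/d\mathbf P_0$ of the observed data satisfies, under $\mathbf P_\theta$,

$$\log\mathcal L=\sum_t\sum_k\frac{n_{kt}}{\sigma^2}\Big(r_{kt}(\bar Y_{kt}-\theta_k)+\tfrac12r_{kt}^2\Big)\tag{B4}$$

$$=\sum_t\sum_{k\in\mathcal K_t}\frac{x_{kt}}{\sigma^2}\Big(r_{kt}(\bar Y_{kt}-\theta_k)+\tfrac12r_{kt}^2\Big)+o_P(1)\tag{B5}$$

$$=\sum_t\Big(\langle\delta_t,Z_t\rangle-\tfrac12|\delta_t|^2\Big)+o_P(1)\tag{B6}$$

$$=\log\mathcal E+o_P(1).\tag{B7}$$

We justify each line in turn.

- (B4) The policy and the auxiliary randomization cancel from the likelihood ratio.
- (B5) Types outside $\mathcal K_t$ have $n_{kt}r_{kt}^2=O(M^{-1/8})$. For the other types, $|n_{kt}-x_{kt}|\le G$.
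- (B6) The normal equations give $(x_{kt}r_{kt}/\sigma^2)_{k\in\mathcal K_t}=Q_t\beta$ for some $\beta$. Then $\Sigma_t\beta=Q_t'r_t=Q_t'\theta$. The linear terms sum to $\langle\delta_t,Z_t-\delta_t\rangle$, and the quadratic terms to $\frac12|\delta_t|^2$.
- (B7) The last identity shows that $|\delta_t|$ is bounded, so part (b) applies.

Now $\mathbf E_\theta[\mathcal E'/\mathcal L]=\mathbf E_0[\mathcal E']\le1$. Markov's inequality and (B7) give the bound on $\mathbf P_\theta(\mathcal E'>c\,\mathcal E)$.

Let $T=1$. The counts $n_1$ have the same distribution under $\mathbf P_0$ and $\mathbf P_\theta$. Given $n_1$, these measures differ by a Gaussian shift of standardized length $|\delta_1|+o(1)$, uniformly in $n_1$. The Neyman–Pearson lemma, together with concavity of optimal power in the level, gives the power bound. By part (b), $\tilde Z_1-\delta_1$ is asymptotically standard normal, so the stated test attains the bound. $\square$

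**Proof of Proposition 1.** Suppose that the minimizing lottery has support points $n,n'$ with $|n_k-n'_k|>G$ for some $k$. In a Graver decomposition of $n'-n$, at least two summands are nonzero at $k$. Let $g$ be one of them, and put $g'=n'-n-g$. Then $\langle g,g'\rangle>0$.

The counts $n+g$ and $n+g'$ lie coordinate-wise between $n$ and $n'$, and are feasible. They sum to $n+n'$, and their squared norms sum to $|n|^2+|n'|^2-2\langle g,g'\rangle$. Shifting probability to them preserves the mean and lowers $\mathbf E|n|^2$, which is a contradiction. All support points are therefore within $G$ of each other, and of their mean, in every coordinate.

For the first regret bound, take $A^*$ uniform among allocations with counts $n^*$. By symmetry among options of the same type, equality of expected counts implies $\mathbf E[A_t\mid\mathcal F_t]=\mathbf E[A^*\mid\mathcal F_t]$. The bound in Appendix A applies.

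For the second, let $\hat\theta$ be the first-period type means, set to zero for unused types. For $t\ge2$ this vector is $\mathcal F_t$-measurable, so

$$\mathbf E\langle n^*-n_t,\theta\rangle=\mathbf E\langle n^*-n_t,\theta-\hat\theta\rangle\le\sum_k\mathbf E\big[(n_k^*+n_{kt})\,|\theta_k-\hat\theta_k|\big].$$

We have $\mathbf En_k^*=\mathbf En_{kt}=x_{k1}$. A type with $x_{k1}<2G$ thus contributes at most $4G$. For any other type, $n_{k1}\ge x_{k1}/2$. Hoeffding's inequality then gives $|\theta_k-\hat\theta_k|\le\sqrt{2(\log M)/x_{k1}}$, except with probability $2/M^2$. Such a type contributes at most $\sqrt{8x_{k1}\log M}+4/M$. Summing over $k$, and using Cauchy–Schwarz with $\sum_kx_{k1}=M$, completes the proof. $\square$

**Proof of Proposition 2.** Fix a sequence $h$. Before the experiment, draw independent arrays satisfying $H_0$, where the array for period $t$ explains the $t$-th counts in $h$. By induction over periods, the distribution of the data, restricted to the event that the counts follow $h$, is the same under this null as under the model. Hence $\mathbf P_\theta(h\text{ and rejection})\le\min\{\alpha,\mathbf P_\theta(h)\}$. Summing over $h$ gives (2).

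At a vertex, the columns of $B$ that are used are linearly independent. Some additive $\lambda$ therefore agrees with $\theta$ on all types in use. Let the outcome of an option of type $k$ be $\lambda_k$ plus an independent $N(0,\sigma^2)$ error attached to its leading unit. This array satisfies $H_0$ and reproduces the Gaussian model at that vertex. $\square$
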